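\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{^\top}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
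\newcommand{\Tb}{T_{\rm b}}
\newcommand{\rmin}{\varrho_{\min}}
\DeclareMathOperator{\col}{col}

\title{Two Nyquist Rates for On-Policy Data-Driven LQR\\ under Band-Limited Drift:\\ One for Stability, One for Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the matrices of an unknown linear system may change before an on-policy controller loses its stability certificate, and before it loses the ability to learn the Linear Quadratic Regulator (LQR). The system has $n$ measured states and $m$ inputs. Its matrices are bounded, uniformly reachable and band-limited to $\Omega$ radians per sample, with known constants. Controllers may randomize, and the plant and the disturbance are fixed in advance. The two questions have different answers.
Almost sure stabilization is possible for every amplitude bound and reachability margin if and only if $n\Omega<\pi$, whatever the number of inputs.
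The optimal time-varying gain, which depends on the future of the plant, can be learned if $(n+m)\Omega<\pi$. In this case a least squares scheme drives the state, the model error and the gain error of the undisturbed loop to zero exponentially, from any initial state and without an initial model or stabilizing gain.
If $(n+m)\Omega>\pi$ and $n\ge2$, no controller learns the gain, even for arbitrarily small drift.
Both stability certificates allow bounded disturbances and small departures from band-limitedness.
\end{abstract}

\section{Introduction}

The main reason to keep learning while a plant is in operation is that the plant changes. Sforni, Carnevale, Notarnicola and Notarstefano~\cite{sforni} combine recursive least squares, a policy gradient step and a dithering signal. For a constant plant, they prove local exponential stability of the resulting loop and exact convergence to the LQR gain. They also show by simulation that the scheme follows a slowly drifting aircraft model, and they leave certificates for time-varying and disturbed plants open. This raises two questions. Up to what speed of drift can a stability certificate exist? Up to what speed can convergence to the optimal gain remain exact?

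Most available results treat drift as a perturbation. On-policy gradient methods are certified for constant plants with a known stabilizing gain in~\cite{zhao}. Classical adaptive control covers slow variations, and fast variations of known form~\cite{middleton,tsakalis}. Fast variations of a scalar uncertainty are treated in continuous time in~\cite{simard}. Stability is proved for slow or infrequent changes in~\cite{yu}, and for certainty-equivalent LQR on a small parameter set in~\cite{bartos}. The regret bounds of~\cite{luo,minasyan} are sublinear only when the accumulated variation or variability of the plant is sublinear. Limits to the capability of feedback are known for white random parameters~\cite{athans} and for Lipschitz nonlinearities~\cite{xie}. The closest antecedent of our thresholds is Kailath's condition that a time-varying channel is identifiable when the product of its memory and its Doppler spread is at most one~\cite{kailath,walnut}. That theory concerns open-loop probing and noncausal reconstruction. Here most of the regressor is produced by the unknown, possibly unstable plant, and the parameters must be predicted.

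Our main contribution is to answer both questions for band-limited drift, which need not be small, periodic or of finite total variation. For bounded, uniformly reachable plants with measured state (Assumption~\ref{ass:plant}) and randomized controllers, the answers are as follows.
\begin{center}
\begin{tabular}{c|c|c}
bandwidth & stabilization at every amplitude & learning the optimal gain\\ \hline
$\Omega<\pi/(n+m)$ & possible & possible\\
$\pi/(n+m)<\Omega<\pi/n$ & possible & impossible for $n\ge2$\\
$\Omega\ge\pi/n$ & impossible & impossible for $n\ge2$
\end{tabular}
\end{center}
The value $\pi/(n+m)$ is the one suggested by counting unknowns. The larger value $\pi/n$ shows that, for stabilization, \emph{an unknown drifting input matrix costs no bandwidth at all}. The reason is that the model is needed only intermittently. Experiments of duration of order $L$ amplify the state by $e^{O(L)}$, but they yield a prediction good enough to contract it by $e^{-cL^2}$ afterwards. For $n\Omega\ge\pi$, a multilinear determinant inequality rules out every such trade.

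The main tool for the positive results is a prediction inequality for band-limited vector functions that are observed along one closed-loop direction per step (Proposition~\ref{prop:pred}). It uses the log-determinant argument of least squares theory~\cite{lai}, a small-ball condition in the spirit of~\cite{mixing}, and the outer functions of Szeg\H{o}--Kolmogorov prediction. Its exponent is the vector counterpart of the scalar noisy prediction exponent in~\cite{lapidoth}. Probing scaled to the size of the signals goes back at least to~\cite{kreisselmeier}. The lower bound for the gain follows the van Trees method~\cite{gill}. For constant plants, perturbations that are invisible in closed loop give regret lower bounds in~\cite{naive,ziemann}.

Section~\ref{sec:setup} gives the preliminaries and the problem. Section~\ref{sec:algo} presents the algorithms and the two theorems, which are proved in Section~\ref{sec:analysis}. Section~\ref{sec:example} contains an example. Auxiliary results are proved in the appendices.

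\paragraph*{Notation}
We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_F$ for the Frobenius norm, and $\|f\|:=\sup_{t\in\R}|f(t)|$. The coordinate vectors are $\mathbf e_i$, and $\col$ stacks vectors. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time, on the particular plant in the class, or on the large parameters $L,M,N$ used below.

\section{Preliminaries and Problem Setup}\label{sec:setup}

\subsection{Band-Limited Functions}

Let $\cB_\Omega$ be the space of scalar, vector or matrix valued entire functions of exponential type at most $\Omega$ that are real and bounded on $\R$. These are the bounded signals with spectrum in $[-\Omega,\Omega]$. We use the following classical facts~\cite{boas}. Types add under multiplication. Closed balls of $\cB_\Omega$ are compact for locally uniform convergence. Bernstein's inequality $\|f'\|\le\Omega\|f\|$ holds. For scalar $f\in\cB_\Omega$ and $y>0$, one has $|f(x\pm\ii y)|\le e^{\Omega y}\|f\|$ and
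\begin{equation}\label{eq:poisson}
\log|f(x+\ii y)|\le\Omega y+\frac1\pi\int_\R\frac{y\log|f(t)|}{(t-x)^2+y^2}\,dt .
\end{equation}

\subsection{On-Policy LQR with Drifting Parameters: Problem Setup}

Consider the system
\begin{equation}\label{eq:plant}
x_{t+1}=A_tx_t+B_tu_t+v_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,\quad |v_t|\le\nu,\quad t\ge0,
\end{equation}
with stage cost $x\T Qx+u\T Ru$, where $Q,R>0$. By scaling the cost we assume $Q\ge I$. Put $d:=n+m$, $\theta_t:=[A_t\ B_t]$ and $z_t:=\col(x_t,u_t)$. For an integer $\ell\ge1$, let $\cC_t$ be the reachability matrix that maps $\col(u_t,\dots,u_{t+\ell-1})$ to $x_{t+\ell}$ when $x_t=0$ and $v=0$.

\begin{assumption}[Unknown drifting system]\label{ass:plant}
Constants $\Omega>0$, $a\ge1$, $\sigma>0$ and $\ell$ are known. There is $f\in\cB_\Omega$ with $\|f\|\le a$ such that, for all $t\ge0$,
\[
|\theta_t|\le a,\qquad \cC_t\cC_t\T\ge\sigma^2I,\qquad |\theta_t-f(t)|\le\zeta .
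\]
\end{assumption}

We call this class of plants $\Theta_\zeta$. The class $\Theta_0$ consists of exactly band-limited plants. The numbers $\zeta$ and $\nu$ are not known to the controller.

A \emph{controller} computes $u_t$, and possibly a gain $K_t$, as measurable functions of $x_0,\dots,x_t$ and of a random seed. The sequences $\theta$ and $v$ do not depend on the seed. Our algorithms use a dither $\xi_0,\xi_1,\dots$ of independent vectors, uniform on the unit ball of $\R^m$. We write $\cF_t$ for the $\sigma$-field generated by the random draws made before time $t$. Thus $x_t$ is $\cF_t$-measurable and $u_t$ is $\cF_{t+1}$-measurable.

\subsection{Model-Based Solution}

For $\theta=[A\ B]$ and $P\ge0$, define
\begin{gather*}
\cK(\theta,P):=-(R+B\T PB)^{-1}B\T PA,\qquad F(\theta,P):=A+B\cK(\theta,P),\\
\cR(\theta,P):=\min_K\ \big\{Q+K\T RK+(A+BK)\T P(A+BK)\big\}.
\end{gather*}
The minimum is in the matrix order and is attained at $\cK(\theta,P)$. We recall the identity
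\begin{equation}\label{eq:diff}
\cR(\theta,P)-\cR(\theta,P')=F(\theta,P)\T(P-P')F(\theta,P').
\end{equation}
Steering the state to zero in $\ell$ steps bounds all finite-horizon cost matrices by $\bar pI$, for a known $\bar p\ge1$. They increase with the horizon to limits $P^\star_t$, and
\[
P_t^\star=\cR(\theta_t,P_{t+1}^\star),\qquad I\le P_t^\star\le\bar pI,\qquad K_t^\star:=\cK(\theta_t,P^\star_{t+1}).
\]
The policy $u_t=K_t^\star x_t$ solves the infinite-horizon LQR problem for the undisturbed plant. It depends on all of $\theta_t,\theta_{t+1},\dots$, and it is the policy we want to learn. Finally, let $q^2:=1-1/(2\bar p)$. If $P=\cR(\theta,P')\le2\bar pI$, then
\begin{equation}\label{eq:decay}
F(\theta,P')\T P'F(\theta,P')\le P-I\le q^2P .
\end{equation}

\section{On-Policy Control of Drifting Systems: Two Critical Bandwidths}\label{sec:algo}

Each algorithm below minimizes a continuous convex function over a compact ball of $\cB_\Omega$. Minimizers are selected measurably.

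\subsection{Stability}

Under a constant gain $K$, the closed-loop matrix $A_t+B_tK$ is still band-limited and has only $n$ columns. Algorithm~\ref{alg:stab} learns $m+1$ such matrices, one after the other, in phases of rapidly decreasing length. It then extrapolates all of them and applies deadbeat control. Its parameters are integers $\Tb>\ell+1$, $W_0,\dots,W_m$, and a multiple $H$ of $\ell$. Put $a_1:=a(2+\sqrt{mn})$ and $\Lambda:=a_1+a+1$.

\begin{algorithm}[H]
\caption{One epoch, starting at time $t_0$ (epochs are repeated forever)}\label{alg:stab}
\textbf{Data collection.} Draw $Z$ uniformly in $[0,1]^{m\times n}$. Set $K^0:=Z$, $K^j:=Z+\mathbf e_j\mathbf e_1\T$ for $1\le j\le m$, and $\varrho_s:=\Lambda^{s-t_0}|x_{t_0}|$. Run phases $j=0,\dots,m$, where phase $j$ has $W_j$ steps, split into consecutive groups of $\Tb$ steps. The first $\ell+1$ steps of each group are \emph{burst steps}. Apply $u_s=K^jx_s+\varrho_s\xi_s$ at burst steps and $u_s=K^jx_s$ otherwise.

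\smallskip
\textbf{Learning process.} Let $\hat G_j$ minimize $\max_s\Lambda^{-s}|x_{s+1}-G(s)x_s|$ over $G\in\cB_\Omega$ with $\|G\|\le a_1$, where $s$ ranges over the non-burst steps of phase $j$. Define $\hat B\mathbf e_j:=(\hat G_j-\hat G_0)\mathbf e_1$ and $\hat A:=\hat G_0-\hat BZ$.

\smallskip
\textbf{Control process.} Run $H/\ell$ blocks of $\ell$ steps. In each block, apply the minimum-norm inputs that steer the model $(\hat A(\cdot),\hat B(\cdot))$ from the current state to zero. If the reachability matrix of the model violates $\hat\cC\hat\cC\T\ge\sigma^2I/4$, apply zero inputs instead.
\end{algorithm}

\begin{theorem}[Critical bandwidth for stability]\label{th:stab}\leavevmode
\begin{enumerate}[(i)]
\item Let $n\Omega<\pi$. For all $a,\sigma,\ell$ there are parameters of Algorithm~\ref{alg:stab} and constants $p,\zeta_0,c,C>0$ such that, for every plant in $\Theta_{\zeta_0}$, every $x_0$ and every bounded disturbance,
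\begin{equation}\label{eq:cert1}
\E|x_t|^p\le C\big(e^{-ct}|x_0|^p+\nu^p\big),\qquad t\ge0 .
\end{equation}
If $\nu=0$, then $x_t\to0$ exponentially, almost surely.
\item Let $n\Omega\ge\pi$ and $v=0$. There are $a,\sigma,\ell$ with the following property. For every controller and every $x_0\ne0$ there is a plant in $\Theta_0$ for which, almost surely, $|x_{nk}|\ge2^{nk}|x_0|$ for all large $k$. This holds even with an input matrix that is constant and known to the controller.
\end{enumerate}
\end{theorem}

A large amplitude is needed in (ii), since a fixed gain stabilizes every sufficiently small drift around a stabilizable pair.

\subsection{Optimality}

Algorithm~\ref{alg:opt} interleaves actuation, estimation and policy update at every step, as in~\cite{sforni}. Put $\mu:=(1+q)/2$ and $\epsilon_{\rm d}:=(1-q)/(4a\sqrt{\bar p})$. Let $\bar k$ bound $|\cK(\theta,P)|$ for $|\theta|\le a$ and $0\le P\le2\bar pI$. The parameters are a forgetting factor $\lambda\in(0,1)$, an initial scale $\varrho_{-1}>0$ and a floor $\rmin\ge0$.

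\begin{algorithm}[H]
\caption{One step, at time $t=0,1,2,\dots$}\label{alg:opt}
\textbf{Learning process.} Let $\hat\theta^{\,t}$ minimize $\sum_{s<t}\lambda^{t-s}|y_s-g(s)\varphi_s|^2$ over $g\in\cB_\Omega$ with $\|g\|\le a$.

\smallskip
\textbf{Optimization process.} For $h\ge1$, consider $\hat P_{t+h}:=Q$ and $\hat P_s:=\cR(\hat\theta^{\,t}(s),\hat P_{s+1})$ for $t<s<t+h$. Take the largest $h\le t+1$ for which all these matrices are at most $2\bar pI$ ($h=1$ qualifies). Set $K_t:=\cK(\hat\theta^{\,t}(t),\hat P_{t+1})$.

\smallskip
\textbf{Data collection.} Set $\varrho_t:=\max\{|x_t|,\mu\varrho_{t-1},\rmin\}$ and apply $u_t=K_tx_t+\epsilon_{\rm d}\varrho_t\xi_t$. Store $\varphi_t:=z_t/((\bar k+2)\varrho_t)$ and the projection $y_t$ of $x_{t+1}/((\bar k+2)\varrho_t)$ onto the ball of radius $a$.
\end{algorithm}

\begin{theorem}[Critical bandwidth for optimality]\label{th:opt}\leavevmode
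\begin{enumerate}[(i)]
\item Let $(n+m)\Omega<\pi$ and $0<\gamma<1-(n+m)\Omega/\pi$. For all $a,\sigma,\ell$ there are $\lambda\in(0,1)$ and $\gamma_K,\zeta_0,c,C>0$ such that the following holds. For every plant in $\Theta_\zeta$ with $\zeta\le\zeta_0$, all $x_0,\varrho_{-1},\rmin$ and every bounded disturbance, Algorithm~\ref{alg:opt} satisfies
\begin{subequations}
\begin{align}
\E|x_t|^2&\le C\big(e^{-ct}\varrho_0^2+\nu^2+\rmin^2\big),\label{eq:cert2}\\
\E|\hat\theta^{\,t}(t)-\theta_t|^2&\le C\big(e^{-ct}+\varpi^{2\gamma}\big),\label{eq:model}\\
\E|K_t-K_t^\star|^2&\le C\big(e^{-ct}+\varpi^{2\gamma_K}\big),\label{eq:gain}
\end{align}
\end{subequations}
where $\varpi:=\zeta+\nu/\rmin\in[0,\infty]$ and $0/0:=0$. If $\zeta=\nu=\rmin=0$, then $x_t$, $\hat\theta^{\,t}(t)-\theta_t$ and $K_t-K^\star_t$ tend to zero exponentially, almost surely.
\item Let $(n+m)\Omega>\pi$, $n\ge2$ and $v=0$. For every constant controllable pair $\bar\theta$ and every $\rho_0>0$ there is $c>0$ with the following property. For every controller and every $x_0$ there is a uniformly reachable plant $\theta\in\cB_\Omega$ with $\|\theta-\bar\theta\|\le\rho_0$ and
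\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|K_t-K_t^\star|^2\ge c .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a constant plant, Theorem~\ref{th:opt}(i) needs no initialization near the optimum, and it gives convergence of the state to the origin. The certificate of~\cite{sforni} is local and leaves a persistent oscillation. On the other hand, that certificate is deterministic and concerns a finite-dimensional recursion. Ours are moment bounds, and Algorithm~\ref{alg:opt} stores all data and solves a convex program at each step.
\end{remark}

\begin{remark}
The constants are not optimized, and $p$ and $\zeta_0$ may be very small. We claim neither mean-square stability in Theorem~\ref{th:stab}(i) nor optimality of the exponents $\gamma$ and $\gamma_K$.
\end{remark}

\section{Stability Analysis}\label{sec:analysis}

We first show that closed-loop data allow us to predict the plant. We then prove the four parts of the theorems. The almost sure convergence statements follow from the moment bounds by Markov's inequality and the Borel--Cantelli lemma.

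\subsection{Prediction from Closed-Loop Data}

Classical persistency of excitation is not enough under drift. For example, the persistently exciting regressor $\col(-\sin\omega t,\cos\omega t)$ is annihilated by the row $[\cos\omega t\ \ \sin\omega t]$, however small $\omega>0$ is. We use a conditional notion instead.

A \emph{regressor sequence} consists of $\cF_{s+1}$-measurable vectors $\varphi_s\in\R^D$ with $|\varphi_s|\le1$. For an integer $k\ge1$, a time $s$ is \emph{$(k,b)$-exciting} if
\[
\PP\big(|g\varphi_s|\le\kappa\mid\cF_{s-k}\big)\le b\kappa
\]
for all $\kappa>0$ and all $\cF_{s-k}$-measurable unit rows $g$. Reachability provides this property.

\begin{lemma}\label{lem:exc}
Let Assumption~\ref{ass:plant} hold, and let $\varrho>0$ be $\cF_{s-\ell}$-measurable. Suppose that, for $s-\ell\le r\le s$, the input $u_r$ satisfies $|u_r|\le C'\varrho$ and is uniform, given $\cF_r$, on a ball of radius at least $\varrho/C'$. Then there is $b$, depending only on $C'$ and the class, such that
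$\PP(|gz_s-y|\le\kappa\varrho\mid\cF_{s-\ell})\le b\kappa$
for all $\kappa>0$ and all $\cF_{s-\ell}$-measurable unit rows $g$ and numbers $y$.
\end{lemma}
The proof is given in Appendix~\ref{app:exc}.

\begin{proposition}\label{prop:pred}
Let $D\Omega<\pi$ and $0<\gamma<1-D\Omega/\pi$. There are $c_0\in(0,1)$ and $C_0\ge1$, depending only on $D,\Omega,\gamma$, with the following property. For all $k,b$ there are $c,\bar L>0$ such that the statement below holds for all $L\ge\bar L$, all integers $T$ and all regressor sequences.

Suppose that every interval of $M\ge c_0L$ integers in $[T-C_0L,T)$ contains at most $c_0M$ times that are not $(k,b)$-exciting. Then, on an event of probability at least $1-e^{-cL^2}$, every row function $\delta\in\cB_\Omega$ with
\[
\|\delta\|\le1,\qquad |\delta(s)\varphi_s|\le e^{-L}\quad\text{for all integers }s\in[T-C_0L,T)
\]
satisfies
\[
|\delta(T)|\le e^{-\gamma L},\qquad \sup_{T\le t\le T+c_0L}|\delta(t)|\le e^{-c_0L}.
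\]
\end{proposition}
The proof is given in Appendix~\ref{app:pred}. The event does not depend on $\delta$, so the proposition applies to estimation errors. It will also matter that $c_0$ and $C_0$ do not depend on $k$ and $b$.

\subsection{Proof of Theorem~\ref{th:stab}(i)}

Take $c_0,C_0$ from Proposition~\ref{prop:pred} with $D=n$ and any admissible $\gamma$. For a large $L$, set
\[
L_j:=\Big(\frac{c_0}{4mC_0}\Big)^jL,\quad W_j:=\lceil C_0L_j\rceil,\quad H:=\ell\Big\lfloor\frac{c_0L_m}{2\ell}\Big\rfloor,\quad \Tb:=\Big\lceil\frac{4(\ell+1)}{c_0}\Big\rceil,\quad \zeta_0:=e^{-L}.
\]
An epoch lasts $O(L)$ steps, and it ends within $c_0L_j$ steps of the end of phase $j$. All gains and models are bounded, so throughout the epoch
\begin{equation}\label{eq:crude}
|x_s|\le e^{CL}(|x_{t_0}|+\nu).
\end{equation}
Condition on $\cF_{t_0}$. Suppose first that $x_{t_0}\ne0$ and $\nu\le e^{-L}|x_{t_0}|$. Since $|A_s+B_sK^j|\le a_1$, induction gives $|x_s|\le\varrho_s$ during the phases. Define $\varphi_s:=x_s/\varrho_s$ at non-burst steps and $\varphi_s:=0$ at burst steps.

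\emph{Step 1: the closed loop is rarely singular.} For $r\ge\ell$, the matrix $\cC_{r-\ell+1}$ equals $\theta_r$ times a bounded matrix. Hence $\theta_r$ lies in a fixed compact set of matrices of full row rank. For such a matrix $[A\ B]$, the polynomial $K\mapsto\det(A+BK)$ is not zero. Indeed, one can choose $K$ vanishing on $(\ker A)^\perp$ so that $BK$ maps $\ker A$ onto a complement of the range of $A$. Its zero set is therefore null, and compactness gives
\[
\sup\PP\big(|\det(A+BK^j)|<\tau\big)\longrightarrow0\qquad(\tau\to0),
\]
where the supremum is over this compact set and over $j$.

Call a non-burst step $r$ of phase $j$ \emph{singular} if $|\det(A_r+B_rK^j)|<\tau$. By Markov's inequality, we can fix $\tau>0$, independently of $L$, so that with probability at least $3/4$ each phase $j$ has at most $c_0^2L_j/(2\Tb)$ singular steps. Condition on such a value of $Z$.

\emph{Step 2: excitation.} Let $s$ be a non-burst step whose group has no singular step, and let $r$ be the last burst step of that group. Then $x_s=\Psi\theta_rz_r+\bar v$, where $\Psi$ and $\bar v$ are deterministic. The matrix $\Psi$ is a product of fewer than $\Tb$ matrices of norm at most $a_1$ and determinant at least $\tau$ in modulus. Thus $|g\Psi\theta_r|\ge c$ for all unit rows $g$. Since $s-\Tb<r-\ell$, Lemma~\ref{lem:exc} at time $r$ shows that $s$ is $(\Tb,b)$-exciting, with $b$ independent of $L$.

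An interval of $M\ge c_0L_j$ steps of phase $j$ contains at most $c_0M/2$ burst steps, and at most $c_0^2L_j/2\le c_0M/2$ steps of groups with a singular step. So Proposition~\ref{prop:pred} applies at the end of phase $j$, with $L_j$ in place of $L$.

\emph{Step 3: contraction.} The function $G_j:=f\,\col(I,K^j)$ is feasible in the learning process. At non-burst steps it satisfies $|x_{s+1}-G_j(s)x_s|\le2a_1e^{-L}\varrho_s$. By minimality, so does $\hat G_j$. Hence the rows of $(\hat G_j-G_j)/(4a_1)$ satisfy the conditions on $\delta$ in Proposition~\ref{prop:pred}.

For large $L$, with total probability at least $1/2$, we conclude that
\[
\big|[\hat A(s)\ \hat B(s)]-\theta_s\big|\le Ce^{-c_0L_m}
\]
during the whole control process. In that event the reachability test is passed, and each block gives $|x_{s+\ell}|\le Ce^{-c_0L_m}|x_s|+C\nu$. There are $H/\ell\ge cL$ blocks. Hence the state $x_+$ at the end of the epoch satisfies $|x_+|\le e^{CL-cL^2}|x_{t_0}|+C\nu$.

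In the complementary event we use~\eqref{eq:crude}. Take $p:=L^{-3/2}$ and fix $L$ so large that $\frac12e^{pCL}+e^{p(CL-cL^2)}\le\frac34$. Then
\[
\E\big[|x_+|^p\mid\cF_{t_0}\big]\le\tfrac34|x_{t_0}|^p+C_L\nu^p
\]
for a constant $C_L$. By~\eqref{eq:crude}, this also holds if $x_{t_0}=0$ or $\nu>e^{-L}|x_{t_0}|$, after increasing $C_L$. Iterating over epochs, and using~\eqref{eq:crude} within them, gives~\eqref{eq:cert1}.\qed

\subsection{Proof of Theorem~\ref{th:stab}(ii)}

\emph{Step 1: a random plant.} Fix a controllable pair $(A^\circ,B^\circ)$ and put
\[
\psi(t):=\frac1{2\pi}\int_{-\pi}^\pi(1+\cos\omega)\exp\Big(\ii\omega\,\frac{t-(n-1)/2}{n}\Big)\,d\omega .
\]
Then $\psi\in\cB_{\pi/n}\subset\cB_\Omega$ and $\psi(t)=O(|t|^{-3})$. Let $\Gamma_j\in\R^{n\times n}$, $j\in\Z$, have independent entries, uniform on $[-1,1]$. Set
\[
A_t:=S\Big(A^\circ+\rho\sum_j\Gamma_j\psi(t-nj)\Big),\qquad B_t:=B^\circ .
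\]
Fix $\rho>0$ so small that, for $S=1$, all realizations satisfy the reachability condition with $\ell=n$ and a common $\sigma$. Increasing $S$ only increases $\cC_t\cC_t\T$. Thus, for each $S\ge1$, all realizations lie in one class $\Theta_0$. The constants below do not depend on $S$.

Let $T=nk$. Condition on the seed and on all $\Gamma_j$ with $j\notin\{0,\dots,k-1\}$. Put $\Gamma:=[\Gamma_0\cdots\Gamma_{k-1}]\in\R^{n\times T}$ and $\psi_t:=(\psi(t-nj))_{0\le j<k}$. Then
\[
x_{t+1}=(\text{a function of }x_0,\dots,x_t)+S\rho\,\Gamma w_t,\qquad w_t:=\psi_t\otimes x_t\in\R^T .
\]
The density of $\Gamma$ is at most $C^T$ times the standard Gaussian density. We therefore first suppose that $\Gamma$ is standard Gaussian. Given $x_0,\dots,x_t$, the state $x_{t+1}$ is then Gaussian with covariance $(S\rho h_t)^2I$, where $h_t$ is the distance from $w_t$ to the span of $w_0,\dots,w_{t-1}$.

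\emph{Step 2: a multilinear form.} The determinant
\[
\cD(x_0,\dots,x_{T-1}):=\det[\psi_0\otimes x_0\ \cdots\ \psi_{T-1}\otimes x_{T-1}]
\]
is multilinear. Along the trajectory its modulus is $h_0\cdots h_{T-1}$. Let $M_t$ be the Frobenius norm of the form $\cD(x_0,\dots,x_t,\cdot,\dots,\cdot)$.

To bound $M_0$, complete $o_0:=x_0/|x_0|$ to an orthonormal basis $o_0,\dots,o_{n-1}$, and insert $o_{t\bmod n}$ in slot $t$. Up to sign, the determinant factors into the $k\times k$ Toeplitz determinants $\det[\psi(i+n(j'-j))]_{j',j}$, for $0\le i<n$. The symmetric part of the $i$-th matrix has symbol
\[
(1+\cos\omega)\cos\Big(\omega\,\frac{i-(n-1)/2}{n}\Big)\ge\sin\Big(\frac{\pi}{2n}\Big)(1+\cos\omega).
\]
The Toeplitz determinant with symbol $1+\cos\omega$ equals $(k+1)2^{-k}$. The Ostrowski--Taussky inequality~\cite{horn} states that $|\det X|\ge\det\frac12(X+X\T)$ whenever $X+X\T>0$. Hence $M_0\ge c^T|x_0|$.

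\emph{Step 3: telescoping.} For $1\le t<T$ we have $M_t=|X_tx_t|$, where $X_t$ is a matrix with $n$ columns, determined by $x_0,\dots,x_{t-1}$, with $|X_t|_F=M_{t-1}$. Let $g_t$ be a leading unit right singular vector of $X_t$, and put $g_T:=\mathbf e_1$. Define $\eta_t:=g_t\T x_t/(S\rho h_{t-1})$. Then
\[
M_t\ge n^{-1/2}M_{t-1}\,S\rho\,h_{t-1}|\eta_t| .
\]
Given the past, $\eta_t$ is Gaussian with variance one. The definition is legitimate almost surely, by induction, because $M_{t-1}>0$ implies $h_{t-1}>0$.

Multiply these inequalities and use $M_{T-1}=h_0\cdots h_{T-1}$. The factors $h_0,\dots,h_{T-2}$ cancel, and we obtain
\[
|x_T|\ge S\rho\,h_{T-1}|\eta_T|\ge(cS)^T|x_0|\prod_{t=1}^T|\eta_t| .
\]
Whatever the conditional mean of $\eta_t$, the conditional expectation of $|\eta_t|^{-1/2}$ is at most an absolute constant. Returning to the uniform law of $\Gamma$ and removing the conditioning, we get
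\[
\E|x_T|^{-1/2}\le(C/S)^{T/2}|x_0|^{-1/2}.
\]
For $S\ge8C$, this gives $\PP(|x_T|\le2^T|x_0|)\le2^{-T}$ for all $T=nk$. The Borel--Cantelli lemma and Fubini's theorem show that almost every realization of the plant has the required property.\qed

\subsection{Proof of Theorem~\ref{th:opt}(i)}

The next lemma turns an accurate prediction into an accurate gain.

\begin{lemma}\label{lem:gain}
There are $\epsilon_0,C>0$ with the following property. If $1\le H\le t+1$ and $|\hat\theta^{\,t}(s)-\theta_s|\le\epsilon\le\epsilon_0$ for $t\le s\le t+H$, then $|K_t-K_t^\star|\le C(\epsilon+q^H)$.
\end{lemma}
The proof is given in Appendix~\ref{app:gain}.

Choose $\iota>0$ with $\gamma':=(1+2\iota)\gamma<1-d\Omega/\pi$. Take $c_0,C_0$ from Proposition~\ref{prop:pred} with $D=d$ and exponent $\gamma'$. Set $\lambda:=e^{-2\iota/C_0}$, and choose $C_1\ge C_0+1$ with $\lambda^{C_1}\le e^{-2(1+2\iota)}$.

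\emph{Step 1: accuracy.} Let $L$ be large and $t\ge t_0+C_1L$. Condition on $\cF_{t_0}$ and suppose that
\begin{equation}\label{eq:snr}
\zeta+\frac{\nu}{\max\{\rmin,\ \mu^{t-t_0}\varrho_{t_0}\}}\le e^{-(1+2\iota)L}.
\end{equation}
We claim that, with conditional probability at least $1-e^{-cL^2}$,
\begin{equation}\label{eq:acc}
|\hat\theta^{\,t}(t)-\theta_t|\le Ce^{-\gamma'L},\qquad|K_t-K_t^\star|\le Ce^{-cL}.
\end{equation}
We have $|\varphi_s|\le1$. For $t_0\le s\le t$, condition~\eqref{eq:snr} gives $\nu\le\varrho_s$, and so $\mu\varrho_s\le\varrho_{s+1}\le C\varrho_s$. By Lemma~\ref{lem:exc}, all times in $[t-C_0L,t)$ are $(\ell,b)$-exciting for a fixed $b$.

Since $f(s)\varphi_s$ lies in the ball of radius $a$, we have $|y_s-f(s)\varphi_s|\le\min\{2a,\ \zeta+\nu/\varrho_s\}$ for all $s$. The least squares cost of $f$ is therefore at most
\[
\frac{4a^2\lambda^{t-t_0}+e^{-2(1+2\iota)L}}{1-\lambda}\le Ce^{-2(1+2\iota)L}.
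\]
The cost of $\hat\theta^{\,t}$ is no larger. For $s\in[t-C_0L,t)$ the weight $\lambda^{t-s}$ is at least $e^{-2\iota L}$, so
\[
|(\hat\theta^{\,t}-f)(s)\varphi_s|\le Ce^{-(1+\iota)L}\le2ae^{-L}.
\]
Apply Proposition~\ref{prop:pred} to the rows of $(\hat\theta^{\,t}-f)/(2a)$, and then Lemma~\ref{lem:gain} with $H=\lfloor c_0L\rfloor$. This proves~\eqref{eq:acc}.

\emph{Step 2: learning.} Take $t_0=0$ and $L:=\min\{t/C_1,\ \log(1/\varpi)/(1+2\iota)\}$. Both errors in~\eqref{eq:acc} are always bounded. Thus \eqref{eq:model} and~\eqref{eq:gain} follow from Step~1 when $L$ is large, and they are trivial otherwise.

\emph{Step 3: stability.} Let $V_t:=\max\{(x_t\T P_t^\star x_t)^{1/2},\varrho_t\}$. Then $\varrho_t\le V_t\le\sqrt{\bar p}\,\varrho_t$, and $V_{t+1}\le C_2(V_t+\nu)$ for some $C_2\ge1$. Fix an integer $k$ with $2C_2\mu^{k-1}\le1/2$. For large $L$, put $W:=\lceil C_1L\rceil$ and $\zeta_0:=\frac12e^{-(1+2\iota)L}$.

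Consider a block $[t_0,t_0+kW]$. Since $\varrho_{t+1}\ge\mu\varrho_t$, there is $C_L$ such that the condition $V_{t_0}\ge C_L(\nu+\rmin)$ implies both~\eqref{eq:snr} and $\rmin\le\mu\varrho_t$ throughout the block. Assume this condition. With conditional probability at least $1-kWe^{-cL^2}$, the bound~\eqref{eq:acc} holds for all $t\in[t_0+W,t_0+kW)$. At those times, \eqref{eq:decay} gives
\[
(x_{t+1}\T P^\star_{t+1}x_{t+1})^{1/2}\le qV_t+\sqrt{\bar p}\,\big(a\epsilon_{\rm d}+Ce^{-cL}\big)\varrho_t\le\mu V_t,
\]
and hence $V_{t+1}\le\mu V_t$. In this event, $V_{t_0+kW}\le(2C_2\mu^{k-1})^WV_{t_0}\le V_{t_0}/2$. Therefore
\[
\E\big[V_{t_0+kW}^2\mid\cF_{t_0}\big]\le\Big(\tfrac14+kW(2C_2)^{2kW}e^{-cL^2}\Big)V_{t_0}^2\le\tfrac12V_{t_0}^2,
\]
once $L$ is fixed large enough. If instead $V_{t_0}<C_L(\nu+\rmin)$, then $V_{t_0+kW}$ is at most a constant times $\nu+\rmin$. Iterating over blocks proves~\eqref{eq:cert2}.\qed

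\subsection{Proof of Theorem~\ref{th:opt}(ii)}

A drift that is invisible in one row of $\theta$ is invisible in every row. The next lemma shows that it changes the optimal gain when placed in a suitable row.

\begin{lemma}\label{lem:sens}
Let $n\ge2$. Every neighborhood of a controllable pair contains a controllable pair $\theta^\circ$, with LQR gain $K^\circ$, that has the following properties. There is a convolution operator $\cL$ on matrix sequences, with exponentially decaying kernel, such that
\[
\sup_t\big|K_t^\star(\theta^\circ+\Delta)-K^\circ-(\cL\Delta)_t\big|\le C\sup_t|\Delta_t|^2
\]
for all uniformly small sequences $\Delta$. Moreover, $\sum_{i=1}^n\|\cL(\mathbf e_i\delta)\|_{\ell^2}^2\ge c\|\delta\|_{\ell^2}^2$ for all row sequences $\delta\in\ell^2(\Z)$.
\end{lemma}
The proof is given in Appendix~\ref{app:sens}.

Take such a $\theta^\circ$ within $\rho_0/2$ of $\bar\theta$. By decreasing $\Omega$ we may assume $\pi/d<\Omega<\pi$. Choose $h\in(\pi/\Omega,d)$ and a real Schwartz function $\psi\in\cB_\Omega$ with $\sum_k|\hat\psi(\omega+2\pi k/h)|^2=h$. The functions $\psi_j:=\psi(\cdot-jh)$ are orthonormal in $L^2(\R)$. Since $\Omega<\pi$, their samples are also orthonormal in $\ell^2(\Z)$. Put
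\[
\theta:=\theta^\circ+\rho\Delta,\qquad\Delta:=\sum_{j\in\Z}\Gamma_j\psi_j,
\]
where the $\Gamma_j\in\R^{n\times d}$ have independent entries with density $\cos^2(\pi x/2)$ on $[-1,1]$. We have $\|\Delta\|\le C$, so all realizations are admissible for small $\rho$.

Fix a large $T$. Collect the $\Gamma_j$ with $0\le jh<T$ in a matrix $\Gamma\in\R^{n\times D}$, where $dT/h\le D\le CT$. Condition on the other $\Gamma_j$ and on the seed. The states $x_1,\dots,x_T$ reveal exactly $T$ vectors $\Gamma w_t$, where each $w_t\in\R^D$ is determined by the earlier ones. Let $\Pi$ be the orthogonal projection onto the matrices whose rows are orthogonal to all the $w_t$. By successive conditioning on linear functionals, the posterior of $\Gamma$ is the normalized restriction of the prior density $\mathsf p$ to a translate of the range of $\Pi$.

Let $\cM$ be the linear map that takes $\Gamma$ to its contribution to $((\cL\Delta)_t)_{0\le t<T}$. Its norm is at most $C$. The range of $\Pi$ has an orthonormal basis $\mathbf e_i\delta^l$, with $1\le i\le n$ and at least $D-T$ values of $l$. The output discarded outside $[0,T)$ defines an operator of Hilbert--Schmidt norm $O(1)$, because $\psi$ and the kernel of $\cL$ decay rapidly. Lemma~\ref{lem:sens} therefore gives
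\[
|\cM\Pi|_F^2\ge c(D-T)-C\ge cT .
\]
The density $\mathsf p$ is $C^1$ with compact support, and $\E|\nabla\log\mathsf p|^2=\pi^2nD$. For any bounded function $Y$ of the data, integration by parts along the range of $\Pi$ gives
\[
\E\big[\langle\cM\Gamma-Y,\ \cM\Pi\nabla\log\mathsf p\rangle\mid\text{data}\big]=-|\cM\Pi|_F^2 .
\]
By the Cauchy--Schwarz inequality, $\E|\cM\Gamma-Y|^2\ge(cT)^2/(CT)\ge cT$. These constants do not depend on $\rho$.

Projecting $K_t$ onto a Frobenius ball that contains all possible $K^\star_t$ does not increase its Frobenius error, so we may take $K_t$ bounded. Let $Y_t$ be $(K_t-K^\circ)/\rho$ minus the contribution of the conditioned coefficients to $(\cL\Delta)_t$. Then
\[
\Big(\E\,\frac1T\sum_{t<T}|K_t-K_t^\star|_F^2\Big)^{1/2}\ge c\rho-C\rho^2 ,
\]
where the expectation includes the plant. Fix $\rho$ so small that the right side is positive. The reverse Fatou lemma gives a realization of the plant with the required property.\qed

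\section{An Example with Fast Drift}\label{sec:example}

The usual benchmark under slow drift is the frozen-time gain, that is, the LQR gain of the constant pair $(A_t,B_t)$. It can be destabilizing within the range of Theorem~\ref{th:opt}(i).

Let $n=2$, $m=1$, $Q=I$ and $R=1$. Let $U_t$ be the rotation by $t/2$ radians, and put
\[
A_t=3\,U_t\T\mathbf e_1\mathbf e_2\T U_t,\qquad B_t=U_t\T\mathbf e_2 .
\]
The bandwidth is $\Omega=1<\pi/3$. Each frozen pair is orthogonally equivalent to $(3\mathbf e_1\mathbf e_2\T,\mathbf e_2)$, whose Riccati solution is $\operatorname{diag}(1,10)$ and whose LQR gain is zero.

In the coordinates $U_tx_t$, the actual plant is the constant controllable pair $(3U_1\mathbf e_1\mathbf e_2\T,\,U_1\mathbf e_2)$. Its spectral radius is $3\sin(1/2)>1.4$. Hence the frozen-time LQR gain gives an unstable loop even with perfect knowledge of $\theta_t$. Algorithm~\ref{alg:opt} stabilizes this plant and converges to its optimal gain, knowing only the constants of Assumption~\ref{ass:plant}.

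\section{Conclusions}

Under band-limited drift, stability and optimality of on-policy control have different critical bandwidths. For uniformly reachable plants with measured state and randomized controllers, stabilization at every amplitude is possible exactly when $\Omega<\pi/n$. The optimal gain can be learned below $\pi/(n+m)$ and, for $n\ge2$, not above it. We have not settled learning at $\Omega=\pi/(n+m)$, the learning threshold for $n=1$, mean-square stabilization between the two rates, or whether deterministic controllers attain the same rates.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:exc}}\label{app:exc}

Condition on $\cF_{s-\ell}$. By the chain rule, the vector $U:=\col(u_{s-\ell},\dots,u_s)/\varrho$ has density at most $C$, and it is supported in a ball of radius $C$. Write $g=[g_x\ g_u]$. Since $\theta$ and $v$ are deterministic, $(gz_s-y)/\varrho$ is an affine function of $U$. Its linear part is $[g_x\cC_{s-\ell}\ \ g_u]$, which has norm at least $\min\{\sigma,1\}$. The event in question thus confines $U$ to a slab of width at most $C\kappa$, and has probability at most $b\kappa$.\qed

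\section{Proof of Proposition~\ref{prop:pred}}\label{app:pred}

For $\eta>0$, large $L$ and $h:=\lceil L\rceil$, define the window
\[
\omega_L(t):=\Big(\frac{\sin(\eta t/h)}{\eta t/h}\Big)^h .
\]
It belongs to $\cB_\eta$, satisfies $\omega_L(0)=\|\omega_L\|=1$, and
\begin{equation}\label{eq:window}
|\omega_L(t)|\le e^{-L}(y/t)^2\qquad\text{for }|t|\ge y:=3L/\eta .
\end{equation}
We first show that a band-limited row cannot be almost invisible just before its peak.

\begin{lemma}\label{lem:samp}
Let $D\Omega<\pi$. There is $c_1\in(0,1)$, depending only on $D$ and $\Omega$, such that for all $k,b$ the following holds for some $c>0$ and all large $N$. Let $t_0\in\Z$. Suppose that every interval of $M\ge c_1N$ integers in $[t_0-N,t_0)$ contains at most $c_1M$ times that are not $(k,b)$-exciting. Then, on an event of probability at least $1-e^{-cN^2}$, there is no row $\delta\in\cB_\Omega$ with
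\begin{equation}\label{eq:bad}
\|\delta\|=\max_{[t_0,t_0+1]}|\delta|=1,\qquad|\delta(s)\varphi_s|\le e^{-N}\quad\text{for all integers }s\in[t_0-N,t_0).
\end{equation}
\end{lemma}

\begin{proof}
Take $t_0=0$. Fix $\epsilon,\eta>0$ with $D(\Omega+2\eta)/\pi=1-9\epsilon$, and put
\[
J:=\lceil54/\epsilon\rceil,\qquad J':=\lceil(J+1)/\epsilon\rceil,\qquad\alpha:=\epsilon^{J'+1}\eta/12 .
\]
An integer $i_0=i_0(D,\Omega)$ is chosen below. We consider the \emph{scales} $M=2^i\lfloor2^{-i_0}N\rfloor$ for $0\le i<i_0$. For each scale we consider the interval $I:=[-2M,-M)\cap\Z$ and the \emph{levels} $L_l:=\alpha\epsilon^{-l}M$ for $0\le l\le J'$. The number of pairs $(M,L)$ of a scale and a level does not depend on $N$, and each pair satisfies $cN\le L\le\epsilon\eta M/12\le N$. Set $c_1:=\min\{\epsilon,2^{-i_0-1}\}$.

Steps 1 and 2 are deterministic. They show that, if $\delta$ satisfies~\eqref{eq:bad}, then for some pair $(M,L)$ all but $3\epsilon M$ times $s\in I$ admit a row $\delta_s\in\cB_\Omega$ with
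\begin{equation}\label{eq:surv}
\|\delta_s\|\le C,\qquad|\delta_s(s)|\ge e^{-\epsilon L},\qquad|\delta_s(r)\varphi_r|\le Ce^{-L}\quad\text{for }r\in I\setminus\{s\}.
\end{equation}

\emph{Step 1: choice of the scale.} Let $\tau\in[0,1]$ satisfy $|\delta(\tau)|=1$, and put $f:=\delta(\cdot)\delta(\tau)\T$. Then $f(\tau)=\|f\|=1$. Taylor's series and Bernstein's inequality give $|f(\tau+\ii/10)|\ge2-e^{\pi/10}>1/2$. By~\eqref{eq:poisson},
\[
\int_\R\frac{-\log|f(t)|}{1+t^2}\,dt\le C
\]
with an absolute constant. The intervals $[-2M,-M)$ of the different scales are disjoint, so some scale satisfies $\int_{-2M}^{-M}(-\log|f|)\le5CM^2/i_0$. Choose $i_0\ge240C/(\alpha\epsilon)$. Then all but $\epsilon M$ times $s\in I$ satisfy
\begin{equation}\label{eq:notsmall}
\max_{[s,s+1/4]}\log|f|\ge-L_0/12 .
\end{equation}
By Jensen's formula, $f$ has at most $3e\Omega M\le27M$ zeros in $|z-\tau|\le3M$. So, for all but $\epsilon M$ times $s\in I$, the disc $|z-s|<1/2$ contains at most $J/2$ zeros.

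Let $s$ have both properties, and put $a_j:=\delta^{(j)}(s)/j!$. We claim that
\begin{equation}\label{eq:jet}
\max_{0\le j\le J}|a_j|>e^{-L_0}.
\end{equation}
Write $\mathsf m(\rho)$ for the mean of $\log|f|$ on the circle $|z-s|=\rho$. The function $\pi/2-\log|f|$ is nonnegative and superharmonic on $|z-s|\le1/2$. At points within $1/4$ of $s$, it is therefore at least one third of its boundary mean. By~\eqref{eq:notsmall}, this gives $\mathsf m(1/2)\ge-L_0/4-\pi$.

If~\eqref{eq:jet} fails, Taylor's series gives $\mathsf m(\rho)\le-L_0+C$ for $\rho:=e^{-L_0/J}$. But Jensen's formula gives $\mathsf m(1/2)-\mathsf m(\rho)\le(J/2)\log(1/\rho)=L_0/2$. These three inequalities are incompatible for large $N$, which proves~\eqref{eq:jet}.

\emph{Step 2: choice of the level.} For each $s$, at most $J+1$ of the intervals $(e^{-L_l},e^{-L_{l-1}}]$, $1\le l\le J'$, contain one of $|a_0|,\dots,|a_J|$. Hence some $l$ is hit by at most $\epsilon M$ times $s$. Discard those times and put $L:=L_l$, so that $L_{l-1}=\epsilon L$.

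For a remaining $s$, let $j\le J$ be the first index with $|a_j|>e^{-L}$. It exists by~\eqref{eq:jet}, and then $|a_j|>e^{-\epsilon L}$. Define
\[
\delta_s(t):=(t-s)^{-j}\Big(\delta(t)-\sum_{j'<j}a_{j'}(t-s)^{j'}\Big).
\]
This function is entire of type at most $\Omega$, and $\delta_s(s)=a_j$. Taylor's remainder formula gives $\|\delta_s\|\le\Omega^j/j!\le e^\pi$. For $r\in I\setminus\{s\}$, we have $|\delta_s(r)\varphi_r|\le e^{-N}+Je^{-L}$. This proves~\eqref{eq:surv}.

\emph{Step 3: the event.} This step does not involve $\delta$. Fix a pair $(M,L)$. Let $\mathcal V$ be the space of real row trigonometric polynomials of period $M$ with frequencies at most $\Omega+2\eta$. Then $\dim\mathcal V\le(1-9\epsilon)M+D$. On $\mathcal V$, define the positive definite forms
\[
\cP_s(G):=\frac1M\sum_{r\in I}|G(r)|^2+e^{2L}\sum_{r\in I,\ r<s}|G(r)\varphi_r|^2 .
\]
Let $\cQ_s$ be obtained from $\cP_s$ by replacing $|G(r)\varphi_r|$ with $|G(r)|$ for $s-k\le r<s$. Then $\cQ_s\ge\cP_s$, and $\cQ_s$ is $\cF_{s-k}$-measurable. Let $G_s$ be a measurable maximizer of $|G(s)|$ subject to $\cQ_s(G)\le1$. Write $G_s(s)=\mu_sg_s$, with $\mu_s>0$ and $|g_s|=1$.

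Call an exciting time $s\in I$ \emph{unlucky} if $|g_s\varphi_s|\le e^{-\epsilon L}$. This event is $\cF_{s+1}$-measurable and has probability at most $be^{-\epsilon L}$ given $\cF_{s-k}$. If more than $\epsilon M$ times are unlucky, then more than $\epsilon M/(k+1)$ of them lie in one residue class modulo $k+1$. By a union bound over subsets and successive conditioning, this has probability at most $2^M(be^{-\epsilon L})^{\epsilon M/(k+1)}$. Hence, with probability at least $1-e^{-cN^2}$, every pair $(M,L)$ has at most $\epsilon M$ unlucky times. This is the event of the lemma.

\emph{Step 4: localization.} Suppose that $\delta$ satisfies~\eqref{eq:bad} on this event, and take the pair $(M,L)$ from Steps 1 and 2. Here $y=3L/\eta\le\epsilon M/4$. Discard the at most $\epsilon M$ times within distance $y$ of $\Z\setminus I$. The function
\[
\beta(t):=\prod_{i=1}^k\frac{\sin(\eta(t+i)/k)}{\sin(\eta i/k)}
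\]
lies in $\cB_\eta$, equals $1$ at $0$, and vanishes at $-1,\dots,-k$. For a remaining $s$, put
\[
\tilde G(t):=\delta_s(t)\,\beta(t-s)\,\omega_L(t-s),\qquad G(t):=\sum_{i\in\Z}\tilde G(t+iM).
\]
By Poisson summation, $G\in\mathcal V$. By~\eqref{eq:window}, $|G-\tilde G|\le Ce^{-L}$ on $I$. Thus~\eqref{eq:surv} gives $\cQ_s(G)\le CM$ and $|G(s)|\ge e^{-\epsilon L}/2$. Consequently, $\mu_s^2\ge e^{-2\epsilon L}/(CM)$.

\emph{Step 5: counting.} The form $\cP_{s+1}$ is a rank-one update of $\cP_s$, so
\[
\frac{\det\cP_{s+1}}{\det\cP_s}=1+e^{2L}\max_{\cP_s(G)\le1}|G(s)\varphi_s|^2\ge1+e^{2L}\mu_s^2|g_s\varphi_s|^2 .
\]
After also discarding the non-exciting and the unlucky times, at least $(1-6\epsilon)M$ times remain. At each of them the ratio is at least $e^{2(1-2\epsilon)L}/(CM)$, and at all other times it is at least $1$. On the other hand, $\cP_{-M}\le(1+Me^{2L})\cP_{-2M}$. Taking logarithms of determinants,
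\[
2(1-6\epsilon)(1-2\epsilon)LM\le2(1-9\epsilon)LM+CM\log M .
\]
Since $(1-6\epsilon)(1-2\epsilon)\ge1-8\epsilon$ and $L\ge\alpha M$, this is false for large $N$.
\end{proof}

We now prove the proposition. Choose $\vartheta$ with $\gamma<\vartheta<1-D\Omega/\pi$, and $\eta>0$ with
\[
\Omega':=\Omega+\pi\vartheta/D+\eta<\pi/D .
\]
Put $N:=\lceil(\vartheta-\gamma)L/2\rceil$, $y:=3L/\eta$ and $C_0:=3+3/\eta$. Take $c_1$ from Lemma~\ref{lem:samp} for $(D,\Omega')$, and require $c_0\le c_1(\vartheta-\gamma)/2$. With probability at least $1-e^{-cL^2}$, the conclusion of that lemma holds for all integers $t_0\in[T-L-y-1,T]$. We work on this event.

We also use the lemma in dimension one, with bandwidth $D\Omega'<\pi$ and $\varphi_s\equiv1$. In that case every time is $(1,1)$-exciting, and the conclusion is deterministic.

\emph{A multiplier.} Let $O$ be the outer function in the unit disc, positive at $0$, whose boundary modulus at $e^{\ii\omega}$ is $1$ for $|\omega|\le\pi\vartheta$ and $e^{-L}$ elsewhere. It has real Taylor coefficients, and $O(0)=e^{-(1-\vartheta)L}$. Put
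\[
w(t):=\frac1{2\pi}\int_{-\pi\vartheta}^{\pi\vartheta}O(e^{\ii\omega})\,e^{\ii\omega t/D}\,d\omega .
\]
Then $w\in\cB_{\pi\vartheta/D}$ and $\|w\|\le1$. Extending the integral to $[-\pi,\pi]$ changes it by at most $e^{-L}$. Hence, for large $L$,
\[
|w(0)|\ge\tfrac12e^{-(1-\vartheta)L},\qquad|w(Dj)|\le e^{-L}\quad(j=1,2,\dots).
\]

\emph{Smallness up to time $T$.} Let $\delta$ be as in the proposition, and fix a real $\tau\in[T-L,T]$. Put $G(t):=\delta(t)w(t-\tau)\omega_L(t-\tau)$, which lies in $\cB_{\Omega'}$. Suppose that $\|G\|>e^{N-L}$. By~\eqref{eq:window}, the norm is attained at some $t^*$ with $|t^*-\tau|<y$.

If $t^*\le\tau$, then $G/\|G\|$ satisfies~\eqref{eq:bad} with $t_0=\lfloor t^*\rfloor$, which is excluded.

If $t^*>\tau$, consider the scalar function $t\mapsto G(\tau-Dt)G(t^*)\T/\|G\|^2$, which lies in $\cB_{D\Omega'}$. It attains its norm $1$ at a negative point, and its modulus is at most $e^{-N}$ at all negative integers. This is excluded by the one-dimensional case of the lemma.

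Thus $\|G\|\le e^{N-L}$, and for large $L$
\[
|\delta(\tau)|\le2e^{N-\vartheta L}\le e^{-\gamma L}\qquad\text{for all }\tau\in[T-L,T].
\]

\emph{Extrapolation.} Put $h:=\lfloor\gamma L/3\rfloor$ and $H:=h/110$. On $[T-H,T+H]$, the function $\delta$ differs from its Taylor polynomial of degree $h-1$ at $T$ by at most $(\pi H)^h/h!\le12^{-h}$. Since $e^{-\gamma L}\le12^{-h}$, the polynomial is bounded by $2\cdot12^{-h}$ on $[T-H,T]$. By the extremal property of the Chebyshev polynomials, it is at most $(3+\sqrt8)^h\le6^h$ times larger on $[T,T+H]$. Hence $|\delta|\le3\cdot2^{-h}$ on $[T,T+H]$. Requiring also $c_0\le\gamma/400$ completes the proof.\qed

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

We first show that the horizon $H$ passes the test in Algorithm~\ref{alg:opt}. We have $Q\le2P^\star_{t+H}$. Suppose that $\hat P_{s+1}\le2P^\star_{s+1}$, and use the gain $K_s^\star$ in the minimum that defines $\cR$. With $F_s^\star:=A_s+B_sK_s^\star$, we get
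\[
\hat P_s\le Q+K_s^{\star\top}RK_s^\star+2F_s^{\star\top}P^\star_{s+1}F_s^\star+C\epsilon I\le2P_s^\star-I+C\epsilon I\le2P_s^\star
\]
if $\epsilon_0$ is small. By induction, the selected horizon is at least $H$.

Let $\hat P_s$ now denote the iterates for the selected horizon, and put $\hat F_s:=F(\hat\theta^{\,t}(s),\hat P_{s+1})$. The maps $\cR$, $\cK$ and $F$ are Lipschitz on bounded sets with $P\ge0$. Hence~\eqref{eq:diff} gives
\[
\hat P_s-P_s^\star=\hat F_s\T(\hat P_{s+1}-P^\star_{s+1})F_s^\star+O(\epsilon),\qquad t<s<t+H .
\]
By~\eqref{eq:decay}, a product of $j$ consecutive matrices $\hat F_s$, or $F_s^\star$, has norm at most $\sqrt{2\bar p}\,q^j$. Therefore $|\hat P_{t+1}-P^\star_{t+1}|\le C(\epsilon+q^H)$, and the bound on the gain follows.\qed

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

The stabilizable pairs form an open set. It is connected, since one can scale first $A$ and then $B$ to zero. On this set the optimal closed-loop matrix is real-analytic. Its eigenvalues are distinct when $B=0$ and $A$ is Schur with distinct eigenvalues, so they are distinct on a dense subset. We can thus choose a controllable $\theta^\circ=[A\ B]$, in the given neighborhood, for which $F:=A+BK^\circ$ has distinct eigenvalues. Let $P$ be its Riccati solution.

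The map $(\theta,\tilde P)\mapsto(\tilde P_t-\cR(\theta_t,\tilde P_{t+1}))_t$ is smooth on bounded sequences near $(\theta^\circ,P)$. Its derivative in $\tilde P$ is $X\mapsto(X_t-F\T X_{t+1}F)_t$, which is invertible because $F$ is Schur. The implicit function theorem gives a bounded positive definite solution that depends smoothly on $\theta$. By~\eqref{eq:diff} and the argument of~\eqref{eq:decay}, such a solution is unique, so it equals $P^\star$.

This proves the expansion. For $\Delta_t=[\Delta^A_t\ \Delta^B_t]$ and $E_t:=\Delta^A_t+\Delta_t^BK^\circ$, differentiation gives
\begin{align*}
X_t&=F\T X_{t+1}F+E_t\T PF+F\T PE_t,\\
-(R+B\T PB)(\cL\Delta)_t&=\Delta_t^{B\top}PF+B\T(X_{t+1}F+PE_t).
\end{align*}
In particular, $\cL$ is a convolution with an exponentially decaying kernel.

By Parseval's identity and compactness, it remains to prove the following for each $|z|=1$. If a complex row $\delta=[\delta_A\ \delta_B]$ is such that $\cL$ annihilates $\Delta_t=z^tP^{-1}p\,\delta$ for every $p\in\mathbb C^n$, then $\delta=0$. Put $\alpha:=\delta_A+\delta_BK^\circ$ and $X_t=z^tX$. The hypothesis reads
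\begin{equation}\label{eq:symbol}
X=zF\T XF+\alpha\T p\T F+F\T p\,\alpha,\qquad\delta_B\T p\T F+B\T(zXF+p\,\alpha)=0 .
\end{equation}
Let $Fw=\lambda w$ with $w\ne0$, and take any $p$ with $p\T w=0$. Put $Y:=z\lambda Xw+(\alpha w)p$. Multiplying~\eqref{eq:symbol} by $w$ gives $Xw=F\T Y$ and $B\T Y=0$. Hence $Y=(\alpha w)(I-z\lambda F\T)^{-1}p$, and
\[
(\alpha w)\,p\T(I-z\lambda F)^{-1}B=0 .
\]
If $\alpha w\ne0$, the columns of $(I-z\lambda F)^{-1}B$ are multiples of $w$, and so are those of $B$. This contradicts the controllability of $(F,B)$, because $n\ge2$.

Thus $\alpha$ vanishes on a basis of eigenvectors, so $\alpha=0$ and $X=0$. Now~\eqref{eq:symbol} gives $\delta_B\T p\T F=0$ for all $p$. Since $F\ne0$, we get $\delta_B=0$, and then $\delta_A=0$.\qed

\end{document}
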